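\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Sc}{\mathcal S}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bW}{\mathbf W}
\newcommand{\bG}{\mathbf G}
\newcommand{\bV}{\mathbf V}
\newcommand{\bS}{\mathbf S}
\newcommand{\bg}{\mathbf g}
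\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Minimax Quickest Change-point Detection in Generalized Linear Models of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of an unknown change in the coefficients of a generalized linear model whose dimension $d$ may grow with the required average run length $\gamma$. For fixed $d$, Lee and Xie showed that a plug-in CUSUM attains Lorden's delay $(\log\gamma)/I$. We determine the first-order minimax delay, with its constant, for Gaussian covariates, a broad class of links, and every $d=\gamma^{o(1)}$. It equals
\[
\min_{0\le q<1}\frac{\log\gamma-\frac d2\{q+\log(1-q)\}}{\Psi(q)},
\]
where $\Psi$ is an explicit scalar information function. A single mixture CUSUM attains it without knowing the size or direction of the change. Lorden's delay is attainable if and only if $d=o(\log\gamma)$. For $d\gg\log\gamma$, the delay is of order $\log\gamma$ or $\sqrt{d\log\gamma}$, according to whether a marginal law changes. When $d\to\infty$ and $d=O(\log\gamma)$, the formula also holds for most directions under i.i.d.\ sub-Gaussian coordinates. For smooth log-concave likelihoods it is attained in randomized polynomial time. Plug-in CUSUM with threshold $\log\gamma$ can be slower by an unbounded factor, whichever bounded estimator it uses.
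\end{abstract}

\section{Introduction}
\label{sec:intro}

A detector that monitors a regression model has to learn the new coefficients and collect evidence against the old ones from the same few observations. If the average run length to a false alarm is $\gamma$, an oracle that knows the new coefficients needs about $(\log\gamma)/I$ observations, where $I$ is the Kullback--Leibler (KL) information \cite{page,lorden71,moustakides}. Since $\log\gamma$ is seldom large, this number is often smaller than the number $d$ of coefficients.

Lee and Xie \cite{leexie} treat generalized linear models (GLMs) by inserting a variational-inequality (VI) estimate into the window-limited CUSUM of \cite{xmx}. Their delay bound implies that the resulting VI-WLCUSUM matches the oracle to first order when $d$ is fixed. Their experiments reach $d=400$ with $\log\gamma\approx7$, and they leave the analysis of high-dimensional problems with short windows open.

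In fixed dimension, adaptive procedures are known whose excess over the oracle delay is of order $\log\log\gamma$ \cite{lordenpollak,cao} or $(\log\log\gamma)^2$ \cite{hpk}. Work in growing dimension has mostly concerned Gaussian vectors. It includes shrinkage estimation \cite{wangmei,hvk}, rates for mean changes \cite{cws}, and sharp constants for sparse mean changes \cite{chan}. Malinas et al.\ \cite{malinas} optimize a plug-in CUSUM over a class of shrinkage estimators, with dimension proportional to a window of length $o(\sqrt{\log\gamma})$. For regression, fixed-sample detection boundaries appear in \cite{itv,lzl}, and offline change-point estimation in proportional dimension appears in \cite{arpino}. To our knowledge, the first-order minimax delay of a general GLM has not been determined when $d$ is comparable to or larger than $\log\gamma$.

We give one formula for this delay, valid from bounded $d$ up to $d=\gamma^{o(1)}$ for Gaussian covariates (Theorem~\ref{thm:delay}). The lower bound applies to all stopping rules, even those that know the size of the change. The upper bound is attained by one rule that does not know it. The fixed-dimensional conclusion of \cite{leexie} turns out to extend exactly to $d=o(\log\gamma)$. Beyond that range the optimal delay is strictly larger than Lorden's, and we show that VI-WLCUSUM can miss it by an unbounded factor.

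The main step is to find the first-order size of a mixture log-likelihood ratio on a block of $n$ observations. For $n\asymp d$ we reduce its mean to the replica-symmetric formula proved by Barbier, Krzakala, Macris, Miolane and Zdeborov\'a \cite{bkmmz}. That theorem has error $o(d)$, which is too large when $d\gg\log\gamma$. For this range we prove a separate sharp bound, by comparison with a noiseless response (Lemma~\ref{lem:short}). Mixture stopping rules and the change-of-measure argument for the lower bound are classical \cite{pollaksiegmund,lai}.

\section{Setup}
\label{sec:model}

The pairs $Z_t=(X_t,Y_t)\in\R^d\times\R$ are independent, and the covariates have a common law. Given $X_t$, the response has density $p_\theta(y\mid X_t)=p(y\mid X_t^\top\theta)$ with respect to a $\sigma$-finite measure on the response space. The function $p$ is known, measurable and positive, and $h(z)$ denotes the mean of $p(\cdot\mid z)$. The coefficient equals a known $\theta_\infty$ up to an unknown time $\nu\ge0$ and an unknown $\theta$ afterwards. We write $\P_\nu^\theta$ for this law and $\P_\infty$ for the law without a change. Put
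\[
\ell(\theta;Z)=\log\frac{p_\theta(Y\mid X)}{p_{\theta_\infty}(Y\mid X)},\qquad
K(\theta,\theta')=\E_0^\theta[\ell(\theta;Z)-\ell(\theta';Z)].
\]

The filtration $(\Fc_t)$ is generated by the observations and by any independent randomization. Let $\Cc_\gamma$ be the class of stopping times with average run length (ARL) $\E_\infty T\ge\gamma$. The delays of Lorden \cite{lorden71} and Pollak \cite{pollak} are
\[
\Dc_\theta(T)=\sup_{\nu\ge0}\operatorname*{ess\,sup}\E^\theta_\nu[(T-\nu)^+\mid\Fc_\nu],
\qquad
\Dc^{\rm P}_\theta(T)=\sup_{\nu\ge0}\E^\theta_\nu[T-\nu\mid T>\nu].
\]
They satisfy $\Dc^{\rm P}_\theta\le\Dc_\theta$.

We split the covariate as $X=(U,W)\in\R^k\times\R^m$, with $k\ge0$ fixed and $m=d-k\ge1$. The block $U$ holds the baseline predictor and, if desired, an intercept. The block $W$ holds the remaining features.

\section{Mixture-CUSUM based on a Gaussian scale prior}

Given a prior $\Pi$ on $\R^d$, a window $w\le\infty$ and a threshold $b>0$, define
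\begin{equation}\label{eq:rule}
\begin{aligned}
\Lambda_{t,n}&=\int\exp\Big\{\sum_{i=t-n+1}^t\ell(\theta;Z_i)\Big\}\,\Pi(d\theta),\\
T_b&=\inf\Big\{t\ge1:\max_{1\le n\le t\wedge w}\Lambda_{t,n}\ge e^b\Big\}.
\end{aligned}
\end{equation}
This is a window-limited mixture rule of the type studied in \cite{lai}. Unless stated otherwise, we take
\begin{equation}\label{eq:prior}
M=\lceil d+b\rceil,\quad w=M^2,\quad
\Pi=\frac1{M^2}\sum_{j=1}^{M^2}N(0,\Id_k)\otimes N\Big(0,\frac{j^2}{M^2m}\Id_m\Big).
\end{equation}
For large $m$, the $j$th component concentrates on changes of size $j/M$ in the second block. A plug-in rule scores each observation as if its estimate were correct. The mixture also scores the extra dispersion caused by the part of the change that has not yet been learned.

\section{Theoretical Guarantees}
\label{sec:theory}

We state the assumptions and define the limiting quantities first. We then control false alarms, compute the information available in a block of observations, and deduce the minimax delay. In asymptotic statements $b=\log\gamma\to\infty$ and $d$ may depend on $\gamma$. All proofs are in Appendix~\ref{app:proof}.

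\begin{assumption}[Response model]\label{ass:model}
The function $h$ is nondecreasing and not constant. For some $C_0<\infty$ and all $z,z'$, we have $\int|y|\,p(y\mid z)\le C_0e^{C_0|z|}$ and
\[
\int p(y\mid z)\log^2\frac{p(y\mid z)}{p(y\mid z')}\le C_0e^{C_0(|z|+|z'|)}(z-z')^2 .
\]
\end{assumption}
\noindent This covers logistic and probit regression, Gaussian responses with a Lipschitz link, and Poisson responses with an exponential, clipped or softplus link. No curvature is required.

\begin{assumption}[Design and dimension]\label{ass:design}
The law of $U$ is fixed, with $\E e^{c\|U\|}<\infty$ for all $c$. The baseline is $\theta_\infty=(a_\infty,0)$ with $a_\infty\in\R^k$ fixed. The vector $W$ is independent of $U$, and one of the following holds.
\begin{enumerate}
\item[(G)] $W\sim N(0,\Id_m)$ and $\log d=o(\log\gamma)$.
\item[(S)] The coordinates of $W$ are i.i.d.\ from a fixed sub-Gaussian law with mean zero and variance one, $d\to\infty$, and $d=O(\log\gamma)$.
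\end{enumerate}
\end{assumption}
\noindent The form of $\theta_\infty$ is no restriction for $X\sim N(0,\Sigma)$ with known invertible $\Sigma$ and fixed $\theta_\infty^\top\Sigma\theta_\infty$. A linear change of coordinates then gives the stated form with $k\le1$.

\begin{assumption}[Post-change parameter]\label{ass:change}
For some fixed $a\in\R^k$ and $r>0$, the post-change parameter lies on the sphere
$\Sc=\{(a,ru):u\in\R^m,\ \|u\|=1\}$.
\end{assumption}
\noindent The rule $T_b$ uses neither $a$ nor $r$, so our results hold for the same rule on every such sphere. We write $\omega$ for the uniform law on $\Sc$.

Let $V=(U,Y)$. Denote its law by $\mu_x$ when $Y\mid U\sim p(\cdot\mid a^\top U+rx)$, and by $\mu_\infty$ before the change. For $q\in[0,1]$, let $G_1,G_2$ be independent standard normals, $G=\sqrt q\,G_1+\sqrt{1-q}\,G_2$, and $V\mid(G_1,G_2)\sim\mu_G$. Define
\begin{equation}\label{eq:profile}
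\begin{gathered}
\Psi(q)=\E\,\KL\big(\E[\mu_G\mid G_1]\,\big\|\,\mu_\infty\big),\qquad
\varphi(q)=-\tfrac12\{q+\log(1-q)\},\\
I=\Psi(1),\qquad J=\Psi(0),\qquad g(V)=\E[G\mid V],\qquad\lambda=\E\,g(V)^2 .
\end{gathered}
\end{equation}
Thus $\Psi(q)$ is the information per observation for a detector that can predict a fraction $q$ of the variance of $u^\top W$. In case (G), $I=K(\theta,\theta_\infty)$ is the oracle information and $J$ is the information left when $W$ is ignored. The number $\lambda$ is the generalized signal-to-noise ratio of \cite{lzl}. Finally, put
\begin{equation}\label{eq:nstar}
F(\alpha)=\max_{0\le q<1}\{\alpha\Psi(q)-\varphi(q)\},\qquad
n^*=\min_{0\le q<1}\frac{\log\gamma+m\varphi(q)}{\Psi(q)} .
\end{equation}
Replacing $m$ by $d$ changes $n^*$ only by a factor $1+o(1)$.

\begin{theorem}[False-alarm guarantee]\label{thm:arl}
For every covariate law, prior and window, $\E_\infty T_b\ge e^b$.
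\end{theorem}

\begin{proposition}[Delay for an arbitrary design]\label{prop:general}
Let the covariate law be arbitrary, and let $\Pi$ be uniform on a compact convex set $\Theta\ni\theta_0$ of diameter $D$. Suppose that $I=K(\theta_0,\theta_\infty)\in(0,\infty)$ and $K(\theta_0,\theta)\le C_K\|\theta-\theta_0\|^2$ on $\Theta$. If $w=\infty$, $0<\varepsilon\le1$ and $I_\varepsilon=I-C_KD^2\varepsilon^2>0$, then
\[
\Dc_{\theta_0}(T_b)\le\frac{b+d\log(1/\varepsilon)}{I_\varepsilon}
+\frac{\sup_{\theta\in\Theta}\E_0^{\theta_0}\ell(\theta;Z)^2}{I_\varepsilon^2}.
\]
For a fixed model and $w/b\to\infty$, we have $\Dc_{\theta_0}(T_b)\sim b/I$ without any second-moment condition.
\end{proposition}

These two statements follow from standard mixture arguments and do not use Assumptions~\ref{ass:model}--\ref{ass:change}. They recover the conclusion of \cite[Corollary~1]{leexie} for the rule \eqref{eq:rule}, without the curvature and predictive-moment assumptions made there. The results below are the new ones.

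Let $\Pb$ be the law obtained by drawing $\theta\sim\omega$ and then sampling from $\P_0^\theta$. On $n$ observations, its likelihood ratio with respect to $\P_\infty$ is
\[
L_n=\int_\Sc\exp\Big\{\sum_{i=1}^n\ell(\theta;Z_i)\Big\}\,\omega(d\theta).
\]

\begin{theorem}[Effective information in a block]\label{thm:info}
Under Assumptions~\ref{ass:model}--\ref{ass:change}, if $n/n^*\to c\in(0,\infty)$, then
\[
\frac{\log L_n-mF(n/m)}{\log\gamma}\longrightarrow0\qquad\text{in $\Pb$-probability}.
\]
\end{theorem}

The oracle information $nI$ is therefore replaced by $mF(n/m)$, which equals $\log\gamma$ at $n=n^*$. The error is $o(\log\gamma)$ even when $n$ and $d$ are far larger than $\log\gamma$.

\begin{theorem}[Minimax detection delay]\label{thm:delay}
Let Assumptions~\ref{ass:model}--\ref{ass:change} hold and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For any rules $T^\gamma\in\Cc_\gamma$, we have $\Dc^{\rm P}_\theta(T^\gamma)\ge(1-\varepsilon)n^*$ for all $\theta$ in a set whose $\omega$-measure tends to one.
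\item[(ii)] The rule \eqref{eq:rule}--\eqref{eq:prior} with $b=\log\gamma$ belongs to $\Cc_\gamma$, and $\Dc_\theta(T_b)\le(1+\varepsilon)n^*$ for all $\theta$ in a set whose $\omega$-measure tends to one. In case {\rm(G)} this set is all of $\Sc$ for large $\gamma$.
\end{enumerate}
In particular, in case {\rm(G)},
\begin{equation}\label{eq:main}
\inf_{T\in\Cc_\gamma}\sup_{\theta\in\Sc}\Dc_\theta(T)\ \sim\ \sup_{\theta\in\Sc}\Dc_\theta(T_b)\ \sim\
\min_{0\le q<1}\frac{\log\gamma+m\varphi(q)}{\Psi(q)},
\end{equation}
and the same holds for Pollak's delay.
\end{theorem}

Part (i) shows that the cost of dimension is not caused by a few difficult directions. No rule improves on $n^*$ to first order over a nonvanishing fraction of the sphere.

\begin{corollary}[Three regimes]\label{cor:regimes}
Under Assumptions~\ref{ass:model}--\ref{ass:change}, we have $\lambda>0$, $J<I$, and
\[
n^*\sim
\begin{cases}
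(\log\gamma)/I, & d/\log\gamma\to0,\\[2pt]
(\log\gamma)\displaystyle\min_{0\le q<1}\{1+\delta\varphi(q)\}/\Psi(q), & d/\log\gamma\to\delta\in(0,\infty),\\[4pt]
(\log\gamma)/J, & d/\log\gamma\to\infty,\ J>0,\\[2pt]
(2/\lambda)\sqrt{d\log\gamma}, & d/\log\gamma\to\infty,\ J=0.
\end{cases}
\]
In case {\rm(G)}, the minimax delay is asymptotic to $(\log\gamma)/I$ if and only if $d=o(\log\gamma)$.
\end{corollary}

Some upper limit on $d$ is necessary. The constant rule $T=\lceil\gamma\rceil$ has delay $\lceil\gamma\rceil$, so the last line cannot be the minimax delay when $d\ge\gamma^2$.

\begin{corollary}[Polynomial-time implementation]\label{cor:poly}
Suppose in addition that $f_y(z)=-\log p(y\mid z)$ is twice continuously differentiable, with $|f_y'(0)|\le C_0(1+|y|)$ and $0\le f_y''\le C_0(1+|y|)$. Then Theorem~\ref{thm:delay}(ii) holds for a randomized rule in $\Cc_\gamma$ whose cost per observation is polynomial in $d$, $\log\gamma$, and the largest $\|X_i\|$ and $|Y_i|$ in the window. Here an evaluation of $f_y$ or $f_y'$ counts as one operation.
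\end{corollary}

The ARL constraint holds exactly in spite of the Monte Carlo error. The extra condition is met by the linear, logistic, probit and softplus-Poisson models.

\subsection{Gaussian example}\label{sec:gauss}

Consider the Gaussian model of \cite[Section~4.1]{leexie} with $\theta_\infty=0$ and $k=0$. That is, $X\sim N(0,\Id_d)$ and
\[
Y\mid X\sim N\big(h(X^\top\theta),\sigma^2\big),\qquad h(z)=\rho z+(1-\rho)\tanh z,\qquad 0<\rho\le1 .
\]
The change raises the variance of $Y$, so $J>0$. Taking $q=0$ in \eqref{eq:main} shows that $T_b$ has delay at most $(1+o(1))(\log\gamma)/J$ whenever $\log d=o(\log\gamma)$. Plug-in rules behave differently.

\begin{proposition}[Cost of plugging in]\label{prop:plug}
In this model, let $\widehat\theta_{t-1}$ be any $\Fc_{t-1}$-measurable estimates with $\|\widehat\theta_{t-1}\|\le\bar r$ for a fixed $\bar r$. Let $T$ be the first time that
\[
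S_t=\max\{S_{t-1},0\}+\ell(\widehat\theta_{t-1};Z_t),\qquad S_0=0,
\]
reaches $\log\gamma$. There is $c=c(r,\bar r,\rho,\sigma)>0$ such that, if $\log d=o(\log\gamma)$, then for large $\gamma$
\[
\sup_{\|\theta\|=r}\Dc_\theta(T)\ge c\sqrt{d\log\gamma}.
\]
\end{proposition}

This includes VI-WLCUSUM at threshold $\log\gamma$, with any window, iteration budget or warm start; its initial window corresponds to $\widehat\theta_{t-1}=0$. Its delay exceeds the minimax delay by a factor of order at least $\sqrt{d/\log\gamma}$.

\subsection{Binary and Poisson examples}

For logistic or probit regression with $X\sim N(0,\Id_d)$ and $\theta_\infty=0$, the labels are balanced both before and after the change. Hence $J=0$, and Gaussian integration by parts gives $\lambda=4r^2\{\E h'(rG)\}^2$. When $\log\gamma\ll d=\gamma^{o(1)}$, the minimax delay is asymptotic to
\[
\frac{\sqrt{d\log\gamma}}{2r^2\{\E h'(rG)\}^2}.
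\]
For the probit link this equals $\pi(1+r^{-2})\sqrt{d\log\gamma}$.

The scalar-response softplus-Poisson model with uniform coordinates, used in the experiments of \cite{leexie}, falls under case (S) when $d\to\infty$ and $d=O(\log\gamma)$. There $n^*$ is the optimal delay for all but a vanishing fraction of directions, and Corollary~\ref{cor:poly} attains it in polynomial time.

\section{Numerical illustration}

Take $\rho=1$ in Section~\ref{sec:gauss} and put $s=r^2/\sigma^2$. Then $\Psi(q)=\frac12[s-\log\{1+s(1-q)\}]$. Table~\ref{tab:formula} evaluates \eqref{eq:nstar} for $s=1$. At $d=\log\gamma$, the optimal delay is already about $1.7$ times that of the oracle.

\begin{table}[h]
\centering
\caption{Limiting minimax delay in the linear model with $r=\sigma$. The entries are values of the formula, not simulation results.}
\label{tab:formula}
\begin{tabular}{lccccc}
\toprule
$d/\log\gamma$ & $0$ & $0.1$ & $1$ & $10$ & $\infty$\\
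\midrule
$n^*/\log\gamma$ & $2$ & $2.32$ & $3.39$ & $5.39$ & $6.52$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The first-order minimax delay in a GLM with Gaussian covariates is given by a scalar variational formula throughout $d=\gamma^{o(1)}$. The formula reduces to Lorden's exactly when $d=o(\log\gamma)$, and one mixture rule attains it for every size and direction of change.

The size of the change is held fixed in these limits. For non-Gaussian coordinates the sharp result covers most directions and $d=O(\log\gamma)$ only. The polynomial-time rule is also much more expensive than a VI update. It remains open whether a comparably cheap recursion can attain \eqref{eq:main}.

\appendix
\section{Proofs}\label{app:proof}

Constants $C$ may depend on the fixed model quantities, including $a$ and $r$, but not on $m$, $n$ or $b$. We write $\MI$ for mutual information, $H$ for Shannon entropy, and $\Ic_n=\Eb\log L_n$.

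Under $\P_\nu^\theta$, the variables $\Lambda_{\nu+jn,n}$, $j\ge1$, are i.i.d.\ and independent of $\Fc_\nu$. Hence
\begin{equation}\label{eq:block}
\Dc_\theta(T_b)\le\frac{n}{\P_0^\theta(\Lambda_{n,n}\ge e^b)}\qquad\text{for every }n\le w.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:arl}]
With $\Lambda_{t,0}=1$, we have $\E_\infty[\Lambda_{t,n}\mid\Fc_{t-1}]=\Lambda_{t-1,n-1}$. Thus the Shiryaev--Roberts statistic $R_t=\sum_{n=1}^t\Lambda_{t,n}$ is such that $R_t-t$ is a martingale. Optional stopping gives
\[
e^b\,\P_\infty(T_b\le t)\le\E_\infty R_{T_b\wedge t}=\E_\infty(T_b\wedge t).
\]
If $\E_\infty T_b<\infty$, let $t\to\infty$. Otherwise there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The set $\theta_0+\varepsilon(\Theta-\theta_0)$ lies in $\Theta$ and has prior mass at least $\varepsilon^d$. Let $\bar\ell(Z)$ be the average of $\ell(\theta;Z)$ over this set. It is integrable, since $\E_0^{\theta_0}|\ell(\theta;Z)|\le I+K(\theta_0,\theta)+4/e$, and its mean is at least $I_\varepsilon$. By Jensen's inequality,
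\[
\log\Lambda_{\nu+n,n}\ge\sum_{i=\nu+1}^{\nu+n}\bar\ell(Z_i)-d\log(1/\varepsilon).
\]
A random walk whose steps have mean $\beta>0$ and second moment $v$ reaches level $x$ in expected time at most $x/\beta+v/\beta^2$ \cite{lorden70}. This proves the inequality.

For a fixed model, apply \eqref{eq:block} and the law of large numbers with $n=\lceil(1+\varepsilon)b/I_\varepsilon\rceil$, and let $\varepsilon\downarrow0$. The matching lower bound is that of \cite{lorden71}.
\end{proof}

Assumptions~\ref{ass:model}--\ref{ass:change} are in force from here on. Put $\kappa(x)=\KL(\mu_x\|\mu_\infty)$.

\begin{lemma}[Moment bounds]\label{lem:moments}
If $\|\theta\|,\|\theta'\|$ are bounded by a constant, then
\begin{equation}\label{eq:smooth}
K(\theta,\theta')+\E_0^\theta\{\ell(\theta;Z)-\ell(\theta';Z)\}^2\le C\|\theta-\theta'\|^2 .
\end{equation}
Also $\kappa(x)\le Ce^{C|x|}$, and $x\mapsto\mu_x$ is continuous in total variation. For every measurable $f$ with $|f(x)|\le Ce^{C|x|}$,
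\begin{equation}\label{eq:clt}
\Eb f(u^\top W)\to\E f(G).
\end{equation}
\end{lemma}

\begin{proof}
For positive densities, $|p-p'|\le(p+p')|\log(p/p')|$. Therefore
\[
\KL(p\|p')\le\int(p-p')\log(p/p')\le\int(p+p')\log^2(p/p').
\]
The variables $X^\top v$, $\|v\|\le1$, have exponential moments of every order, uniformly in $v$ and $m$. Assumption~\ref{ass:model} and the Cauchy--Schwarz and Pinsker inequalities now give the first three claims.

In case (G), \eqref{eq:clt} is an equality. In case (S), $u^\top W$ has the law of $(\|W\|/\sqrt m)(\sqrt m\,u_1)$. The factors are independent, the first tends to one in probability, and the density of the second tends to the normal density. So $u^\top W$ converges to $G$ in total variation. Uniform sub-Gaussianity supplies the uniform integrability.
\end{proof}

\begin{lemma}[The scalar problem]\label{lem:scalar}
The function $\Psi$ is continuous and nondecreasing on $[0,1]$, and $\lambda>0$. As $q,\alpha\downarrow0$,
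\begin{equation}\label{eq:expand}
\Psi(q)=J+\tfrac12\lambda q+o(q),\qquad F(\alpha)=\alpha J+\tfrac14\lambda^2\alpha^2+o(\alpha^2).
\end{equation}
Moreover, $b/I\le n^*\le C(b+m)$ and
\begin{equation}\label{eq:convex}
mF(n/m)\le bn/n^*\ \text{ if }n\le n^*,\qquad mF(n/m)\ge bn/n^*\ \text{ if }n\ge n^*.
\end{equation}
The four asymptotic expressions for $n^*$ in Corollary~\ref{cor:regimes} hold.
\end{lemma}

\begin{proof}
Since $h$ is nondecreasing and not constant,
$\E[g(V)Y]=\E[G\,h(a^\top U+rG)]>0$. Hence $\lambda>0$.

We can write $G_1=\sqrt q\,G+\sqrt{1-q}\,G_3$, where $G_3$ is standard normal and independent of $(G,V)$. For $q<1$, the chain rule gives
\[
\Psi(q)-J=\MI(G_1;V)=\MI(G_1;G)-\MI(G_1;G\mid V).
\]
For any $\xi$ of finite variance that is independent of $G_3$, the I-MMSE identity \cite{gsv} states that $t\mapsto\MI(\xi;\sqrt t\,\xi+G_3)$ has derivative $\frac12\E\Var(\xi\mid\sqrt t\,\xi+G_3)$ on $[0,\infty)$. Applying it conditionally on $V$ yields
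\[
\Psi(q)-J=\frac12\int_0^{q/(1-q)}\Big\{\frac1{1+t}-\E\Var(G\mid V,\sqrt t\,G+G_3)\Big\}\,dt .
\]
The integrand is nonnegative. By dominated convergence the right derivative at zero is $\frac12\{1-\E\Var(G\mid V)\}=\lambda/2$. Continuity at $q=1$ follows from data processing and lower semicontinuity of mutual information.

We now have $\Psi(q)-J\le Cq$ and $\varphi(q)\ge q^2/4$. The maximum defining $F(\alpha)$ is therefore attained at some $q\le4C\alpha$. Since $\varphi(q)=q^2/4+O(q^3)$, the expansion of $F$ follows.

The minimum in \eqref{eq:nstar} is attained because $\varphi(q)\to\infty$ as $q\uparrow1$. Hence $mF(n^*/m)=b$. As $F$ is convex and $F(0)=0$, we obtain \eqref{eq:convex}. The bounds on $n^*$ follow from $\Psi\le I$ and from the choice $q=1/2$.

If $m/b\to0$, choosing a fixed $q$ close to one shows that $n^*\sim b/I$. The case $m/b\to\delta\in(0,\infty)$ is immediate from \eqref{eq:nstar}. If $m/b\to\infty$, then $F(n^*/m)\to0$. Since $F$ is nondecreasing and positive on $(0,\infty)$, this forces $n^*/m\to0$. Thus
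\[
b=n^*J+(1+o(1))\frac{\lambda^2(n^*)^2}{4m},
\]
which gives the last two expressions.
\end{proof}

\begin{lemma}[Concentration]\label{lem:var}
Under $\Pb$, the variance of $\log L_n$ is at most $Cn$ in case {\rm(G)} and at most $C(n+n^2/m)$ in case {\rm(S)}.
\end{lemma}

\begin{proof}
Fix $\theta\in\Sc$ and work under $\P_0^\theta$. Let $L_n^{(i)}$ and $\omega^{(i)}$ be the likelihood ratio and the posterior on $\Sc$ computed without $Z_i$. Then
\[
\log L_n-\log L_n^{(i)}=\ell(\theta;Z_i)+\log\Xi_i,\qquad
\Xi_i=\int e^{\ell(\theta';Z_i)-\ell(\theta;Z_i)}\,\omega^{(i)}(d\theta').
\]
The variable $\Xi_i$ has mean one, so the positive part of $\log\Xi_i$ has second moment at most $2$. By Jensen's inequality, the square of its negative part is at most
$\int\{\ell(\theta;Z_i)-\ell(\theta';Z_i)\}^2\omega^{(i)}(d\theta')$.
Since $\omega^{(i)}$ is independent of $Z_i$, \eqref{eq:smooth} gives $\E_0^\theta(\log L_n-\log L_n^{(i)})^2\le C$. The Efron--Stein inequality then bounds the variance under $\P_0^\theta$ by $Cn$.

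It remains to control the variance of $\psi(u)=\E_0^{(a,ru)}\log L_n$. In case (G), $\psi$ is constant by rotation invariance. In case (S), let $P,P'$ be the laws of $n$ observations for directions $u,u'$, and put $\Delta=\psi(u)-\psi(u')$. By \eqref{eq:smooth},
\[
\eta^2:=\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')\le Cn\|u-u'\|^2 .
\]
Applying Cauchy--Schwarz to $\Delta=\int\{\log L_n-\psi(u)\}(dP-dP')$ gives $\Delta^2\le2\eta^2(Cn+\Delta^2)$. For $\eta^2\le1/4$ this implies $|\Delta|\le Cn\|u-u'\|$. So $\psi$ is $Cn$-Lipschitz, and the Poincar\'e inequality on the sphere gives $\Var\psi(u)\le Cn^2/m$.
\end{proof}

\begin{lemma}[Blocks proportional to the dimension]\label{lem:prop}
If $m\to\infty$ and $n/m\to\alpha\in(0,\infty)$, then $\Ic_n/m\to F(\alpha)$.
\end{lemma}

\begin{proof}
\emph{The replica-symmetric formula.} We use the following case of \cite[Theorem~1 of the supplement]{bkmmz}, for a Gaussian prior and discrete outputs; see also equations (3)--(6) there. Let $W_1,\dots,W_n\in\R^m$ have i.i.d.\ entries with mean zero, variance one and finite third absolute moment. Let $\xi\sim N(0,\Id_m)$, and let $A,A_1,\dots,A_n$ be uniform on $(0,1)$, all independent. Let $\tau(x,A)$ take finitely many values in $\mathbb N$ and, for almost every $A$, be continuous at almost every $x$. If $Y_i'=\tau(W_i^\top\xi/\sqrt m,A_i)$, then
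\begin{equation}\label{eq:rs}
-\frac1mH(Y'_{1:n}\mid W_{1:n})\to
\sup_{q\in[0,1]}\inf_{s\ge0}\Big\{\frac{s-\log(1+s)-sq}2-\alpha H\big(\tau(G,A)\mid G_1\big)\Big\}.
\end{equation}
The infimum of the first term over $s$ is $-\varphi(q)$ for $q<1$, and $-\infty$ for $q=1$.

\emph{Quantization.} Partition the range of $V$ into $N$ Borel cells of positive $\mu_\infty$-measure. A hat denotes a quantity computed from the cell index $\widehat V$ in place of $V$. Along refining partitions that generate the Borel sets, $\widehat\kappa\uparrow\kappa$. Given $\varepsilon>0$, we can thus fix a partition with $\E(\kappa-\widehat\kappa)(G)\le\varepsilon$.

For a fixed reference law $\mu'$, the loss $\KL(\mu\|\mu')-\KL(\widehat\mu\|\widehat\mu')$ equals the divergence of $\mu$ from the law with cell probabilities $\widehat\mu$ and within-cell laws those of $\mu'$. It is therefore nonnegative and convex in $\mu$. Apply this to the mixture over $G_2$ given $G_1$, and to the mixture over $u$ given $W_{1:n}$. Using \eqref{eq:clt}, we obtain
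\begin{equation}\label{eq:quant}
0\le\Psi(q)-\widehat\Psi(q)\le\varepsilon,\qquad
0\le\Ic_n-\widehat\Ic_n\le n\,\Eb(\kappa-\widehat\kappa)(u^\top W)\le n\{\varepsilon+o(1)\}.
\end{equation}
With $\beta=-\E\log\widehat\mu_\infty(\widehat V)$ computed in the scalar model, we also have
\begin{equation}\label{eq:entropy}
\widehat\Psi(q)=\beta-H(\widehat V\mid G_1),\qquad
\widehat\Ic_n=n\{\beta+o(1)\}-H(\widehat V_{1:n}\mid W_{1:n}).
\end{equation}

\emph{From the Gaussian prior to the sphere.} Let $\tau(x,\cdot)$ be the quantile function of $\widehat\mu_x$. Each cell probability is continuous in $x$. Hence $\tau(\cdot,A)$ is locally constant at $x$ unless $A$ equals one of the cumulative probabilities of $\widehat\mu_x$. By Fubini's theorem the exceptional pairs $(x,A)$ form a null set, so \eqref{eq:rs} applies.

Couple the two models by $u=\xi/\|\xi\|$ and $\widehat V_i=\tau(u^\top W_i,A_i)$. The factor $\|\xi\|/\sqrt m$ is independent of $u^\top W_i$ and tends to one, while $u^\top W_i$ tends to $G$ in total variation. Thus $\eta=\P(\widehat V_i\ne Y_i')\to0$. Fano's inequality, applied to each coordinate in both directions, gives
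\[
|H(\widehat V_{1:n}\mid W_{1:n})-H(Y'_{1:n}\mid W_{1:n})|
\le n\{H(\mathrm{Bernoulli}(\eta))+\eta\log N\}=o(n).
\]
By \eqref{eq:rs} and \eqref{eq:entropy}, $\widehat\Ic_n/m\to\sup_q\{\alpha\widehat\Psi(q)-\varphi(q)\}$. Now use \eqref{eq:quant} and let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}[Blocks much shorter than the dimension]\label{lem:short}
In case {\rm(G)}, if $n\to\infty$ and $n/m\to0$, then
\[
nJ\le\Ic_n\le nJ+\{\lambda^2+o(1)\}\frac{n^2}{4m}+O(1).
\]
\end{lemma}

\begin{proof}
Work under $\Pb$. Let $\bW$ be the $n\times m$ matrix with rows $W_i^\top$, and put $\bG=\bW u$, $\bV=(V_i)_{i\le n}$ and $\bg=(g(V_i))_{i\le n}$. The pairs $(\bG_i,V_i)$ are i.i.d.\ copies of $(G,V)$. Splitting each row along $u$ and $u^\perp$ gives
\begin{equation}\label{eq:wishart}
\bW\bW^\top=\bS+\bG\bG^\top,
\end{equation}
where $\bS$ is a standard $n\times n$ Wishart matrix with $m-1$ degrees of freedom, independent of $(\bG,\bV)$. Since $\bW\to\bG\to\bV$ is a Markov chain,
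\begin{equation}\label{eq:difference}
\Ic_n-nJ=\MI(\bW;\bV)=\MI(\bW;\bG)-\MI(\bW;\bG\mid\bV).
\end{equation}
The first equality proves the lower bound. For the upper bound we estimate the two terms on the right.

\emph{The noiseless response.} Let $\zeta$ consist of the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\R^m$. Given $\bW$, the vector $\bG$ has the law of $(\bW\bW^\top/m)^{1/2}\zeta$. Marginally $\bG\sim N(0,\Id_n)$, and $\E\zeta\zeta^\top=\Id_n$. Comparing differential entropies gives
\[
\MI(\bW;\bG)=\KL\big(\mathrm{law}(\zeta)\,\|\,N(0,\Id_n)\big)-\tfrac12\E\log\det(\bW\bW^\top/m).
\]
At a point of squared norm $s$, the density ratio in the first term is
\[
\Big(\frac2m\Big)^{n/2}\frac{\Gamma(m/2)}{\Gamma((m-n)/2)}\Big(1-\frac sm\Big)_+^{(m-n-2)/2}e^{s/2}.
\]
It is largest at $s=n+2$, where Stirling's formula bounds it by an absolute constant for $n\le m/2$ and large $m$; compare \cite{df}.

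By Bartlett's decomposition, $\det(\bW\bW^\top)$ is a product of $\chi^2_{m-j}$ variables, $0\le j<n$. Jensen's inequality gives $\E\log(m/\chi^2_{m-j})\le\log\{m/(m-j-2)\}\le(j+2)/(m-n-1)$. Hence
\begin{equation}\label{eq:noiseless}
\MI(\bW;\bG)\le\frac{n(n+3)}{4(m-n-1)}+O(1).
\end{equation}

\emph{The information removed by the noise.} Draw $\bG'$ from the law of $\bG$ given $\bV$, conditionally independently of everything else. Then $\MI(\bW;\bG\mid\bV)$ is the divergence of the law of $(\bW,\bG,\bV)$ from that of $(\bW,\bG',\bV)$. The Donsker--Varadhan inequality gives, for integrable $f$,
\begin{equation}\label{eq:dv}
\MI(\bW;\bG\mid\bV)\ge\E f(\bW,\bG,\bV)-\log\E e^{f(\bW,\bG',\bV)} .
\end{equation}
For $x\in\R^n$ define
\begin{gather*}
B(x)=xx^\top-\bg\bg^\top,\qquad A(x)=\frac{B(x)}{2m}\,\mathbf 1\{\|x\|^2\le2n,\ \|\bg\|^2\le2n\},\\
f(\bW,x,\bV)=\tr\{A(x)(\bW\bW^\top-\bg\bg^\top)\}+\frac{m-1}2\log\det\{\Id_n-2A(x)\}.
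\end{gather*}
Since $\|2A(x)\|_{\rm op}\le2n/m\to0$, we have uniformly
\[
\log\det(\Id_n-2A)=-2\tr A-(2+o(1))\tr A^2.
\]
Use \eqref{eq:wishart} and $\E\bS=(m-1)\Id_n$. The terms linear in $\tr A$ cancel, leaving
\[
\E f(\bW,\bG,\bV)=\frac{1+o(1)}{4m}\,\E\big[\tr B(\bG)^2;\ \|\bG\|^2\le2n,\ \|\bg\|^2\le2n\big].
\]
Here $\tr B(\bG)^2=\|\bG\|^4-2(\bG^\top\bg)^2+\|\bg\|^4$, and $\E[G\,g(V)]=\lambda\le1$. The law of large numbers and bounded convergence yield
\begin{equation}\label{eq:dvmean}
\E f(\bW,\bG,\bV)=\{1-\lambda^2+o(1)\}\frac{n^2}{4m}.
\end{equation}

Next, $\bS$ is independent of $(\bG,\bG',\bV)$, and $\E e^{\tr(A\bS)}=\det(\Id_n-2A)^{-(m-1)/2}$. Therefore
\[
\E e^{f(\bW,\bG',\bV)}=\E\exp\tr\{A(\bG')B(\bG)\}.
\]
Each of $\bG^\top\bG'$, $\bg^\top\bG'$, $\bg^\top\bG$ and $\|\bg\|^2$ has mean $n\lambda$. Let $\Delta_1,\dots,\Delta_4$ be their deviations from this mean, and let $\Delta_5=\|\bG\|^2-n$. The leading terms cancel:
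\[
\tr\{B(\bG')B(\bG)\}=2n\lambda(\Delta_1-\Delta_2-\Delta_3+\Delta_4)+\Delta_1^2-\Delta_2^2-\Delta_3^2+\Delta_4^2 .
\]
Suppose that $\|\bG'\|^2\le2n$ and $\|\bg\|^2\le2n$. Then $|\Delta_4|\le2n$. If $\|\bG\|^2\le2n$, then $|\Delta_1|\le3n$. Otherwise $\Delta_1^2\le4n\|\bG\|^2+2n^2\le10n\Delta_5$. In all cases, including $A(\bG')=0$,
\[
\tr\{A(\bG')B(\bG)\}\le\frac{5n}m\sum_{j=1}^5|\Delta_j|.
\]
By Jensen's inequality, the absolute moments of $g(V)$ are at most those of $G$. Each $\Delta_j$ is thus a centered sum of $n$ i.i.d.\ sub-exponential variables, and $\E e^{t\Delta_j}\le e^{Cnt^2}$ for $|t|\le1/C$. H\"older's inequality gives
\begin{equation}\label{eq:dvmgf}
\log\E e^{f(\bW,\bG',\bV)}\le\log2+Cn^3/m^2=\log2+o(n^2/m).
\end{equation}
Combining \eqref{eq:difference}--\eqref{eq:dvmgf} proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
It suffices to consider subsequences along which $m/b\to\delta\in[0,\infty]$. The value $\delta=\infty$ occurs only in case (G). Unless $\delta=\infty$ and $J=0$, Lemma~\ref{lem:scalar} gives $n=O(b)$, and Lemma~\ref{lem:var} gives variance $o(b^2)$. In the first three cases below it is therefore enough to show that $\Ic_n=mF(n/m)+o(b)$.

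\emph{Case $\delta=0$.} Continuity of $\Psi$ at one gives $mF(n/m)=nI+o(b)$. We have
\[
\Ic_n=n\,\Eb\kappa(u^\top W)-\MI(u;Z_{1:n}),
\]
and $\Eb\kappa(u^\top W)\to I$ by \eqref{eq:clt}. Take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^m$ points. The mutual information is at most the mean divergence from the uniform mixture over this net. By \eqref{eq:smooth}, this is at most $m\log(3/\varepsilon)+Cn\varepsilon^2$. As $\varepsilon$ is arbitrary, $\MI(u;Z_{1:n})=o(b)$.

\emph{Case $0<\delta<\infty$.} Here $n/m$ has a positive finite limit, and Lemma~\ref{lem:prop} applies.

\emph{Case $\delta=\infty$, $J>0$.} Now $n^2/m=o(b)$. By Lemma~\ref{lem:short} and \eqref{eq:expand}, both $\Ic_n$ and $mF(n/m)$ equal $nJ+o(b)$.

\emph{Case $\delta=\infty$, $J=0$.} Here $n\lambda\sim2c\sqrt{mb}$. Thus $mF(n/m)\sim c^2b$, and Lemma~\ref{lem:short} gives $\Ic_n\le c^2b+o(b)$. We match this bound on the mean by a lower bound in probability.

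Fix $0<c'<c$ and put $x=(c')^2b$. With the notation of Lemma~\ref{lem:short}, define
\[
E=\big\{\bg\ne0,\ \|\bW^\top\bg\|^2/\|\bg\|^2\ge m+2\sqrt{mx}+2x\big\}.
\]
Under $\P_\infty$, $\bW$ is independent of $\bg$. The inequality $\P(\chi^2_m\ge m+2\sqrt{mx}+2x)\le e^{-x}$ of \cite[Lemma~1]{lm} gives $\P_\infty(E)\le e^{-x}$. Under $\Pb$, \eqref{eq:wishart} gives
\[
\frac{\|\bW^\top\bg\|^2}{\|\bg\|^2}=\frac{\bg^\top\bS\bg}{\|\bg\|^2}+\frac{(\bg^\top\bG)^2}{\|\bg\|^2}
=m+O_P(\sqrt m)+n\lambda\{1+o_P(1)\}.
\]
Both $\sqrt m$ and $x$ are $o(\sqrt{mb})$, so $\Pb(E)\to1$. Consequently,
\[
\Pb(\log L_n\le x-\sqrt b)\le\Pb(E^c)+e^{x-\sqrt b}\,\P_\infty(E)\to0 .
\]
Also $\Pb(\log L_n\le-t)\le e^{-t}$, so the negative part of $\log L_n$ has mean at most one. Letting $c'\uparrow c$, we get $\Eb(c^2b-\log L_n)^+=o(b)$. Together with $\Ic_n\le c^2b+o(b)$, this gives $\Eb|\log L_n-c^2b|=o(b)$.
\end{proof}

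\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Assumption~\ref{ass:design} and Lemma~\ref{lem:scalar} give $\log M=o(b)$ and $n^*=O(M)$. Since $\varepsilon$ is arbitrary, it suffices to prove each bound up to a factor $1+o(1)$.

\emph{Lower bound.} We use the change-of-measure argument of \cite{lai}. Let $T\in\Cc_\gamma$ and $n=\lfloor(1-\varepsilon)n^*\rfloor$, so that $1\le n<\gamma$ for large $\gamma$. There is a $\nu$ with $\P_\infty(T>\nu)>0$ and
\[
\P_\infty(T\le\nu+n\mid T>\nu)\le n/\gamma .
\]
Otherwise $\P_\infty(T>jn)<(1-n/\gamma)^j$ for all $j\ge1$, which would give $\E_\infty T<\gamma$.

Given $T>\nu$, the law $\int\P_\nu^\theta\,\omega(d\theta)$ has density $L_n(Z_{\nu+1},\dots,Z_{\nu+n})$ with respect to $\P_\infty$ on $\Fc_{\nu+n}$. This density is independent of $\Fc_\nu$. Splitting according to its size gives
\[
\int\P_\nu^\theta(T\le\nu+n\mid T>\nu)\,\omega(d\theta)
\le ne^{-\varepsilon b/2}+\Pb\{\log L_n>(1-\varepsilon/2)b\}.
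\]
The right side tends to zero by Theorem~\ref{thm:info} and \eqref{eq:convex}. By Markov's inequality, the integrand is uniformly $o(1)$ outside a set of $\omega$-measure $o(1)$. Outside that set, $\Dc^{\rm P}_\theta(T)\ge n\{1-o(1)\}$.

\emph{Upper bound.} Let $n=\lceil(1+\varepsilon)n^*\rceil$, which is at most $w=M^2$ for large $\gamma$. Consider the shell
\[
\mathcal N=\big\{(a',\beta):\|a'-a\|\le1/M,\ \big|\|\beta\|-r\big|\le(r+2)/M\big\}.
\]
For large $M$, the prior has a component with $j/M\in[r,r+1/M]$. Under it, the condition on $\beta$ holds whenever a $\chi_m$ variable lies in $[\sqrt m,\sqrt m+\sqrt m/M]$. By Stirling's formula, the $\chi_m$ density is bounded below on $[\sqrt m,\sqrt m+1]$, uniformly in $m$. Hence $\Pi(\mathcal N)\ge M^{-k-3}/C=e^{-o(b)}$.

Let $\Pb'$ and $L_n'$ be the mixture law and likelihood ratio of $n$ observations under $\Pi(\cdot\mid\mathcal N)$. Under this prior the direction of $\beta$ is uniform. Couple it with $\omega$ by using the same direction. Joint convexity of the divergence and \eqref{eq:smooth} give, for $n$ observations,
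\[
\KL(\Pb\|\Pb')\le Cn/M^2\to0.
\]
The event $\{L_n'\le L_n/2\}$ has at most half as much probability under $\Pb'$ as under $\Pb$. Its $\Pb$-probability is thus at most twice the total variation distance, which tends to zero.

Since $\Lambda_{n,n}\ge\Pi(\mathcal N)L_n'$, Theorem~\ref{thm:info} and \eqref{eq:convex} imply
\begin{equation}\label{eq:eta}
\int\eta(\theta)\,\omega(d\theta)\to0,\qquad\text{where }\eta(\theta)=\P_0^\theta(\Lambda_{n,n}<8e^b).
\end{equation}
By \eqref{eq:block}, $\Dc_\theta(T_b)\le n/\{1-\eta(\theta)\}$. Markov's inequality and Theorem~\ref{thm:arl} now prove the first part of (ii). In case (G), the design, the baseline and the prior are invariant under orthogonal maps of the second block. So $\eta$ is constant on $\Sc$, and the bound holds everywhere on $\Sc$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Lemma~\ref{lem:scalar} gives everything except the necessity of $d=o(b)$. Suppose that $m\ge\delta b$ along a subsequence, with $\delta>0$. Then $n^*/b\ge\min_q\{1+\delta\varphi(q)\}/\Psi(q)$. This minimum is attained. The ratio exceeds $1/I$ at $q=0$ because $J<I$, and at $q>0$ because $\varphi(q)>0$. The claim follows from \eqref{eq:main}.
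\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
After rescaling, each $\Lambda_{t,n}$ is an average of $M^2$ integrals $(2\pi)^{-d/2}\int e^{-f(x)}dx$. Here $f(x)=\|x\|^2/2-\sum_i\ell(Dx;Z_i)$, with $D$ diagonal and $\|D\|_{\rm op}\le M$. Thus
\[
\Id_d\preceq\nabla^2f\preceq\beta\,\Id_d,\qquad\beta=1+C_0M^2\sum_i(1+|Y_i|)\|X_i\|^2 .
\]
Ge, Lee and Lu \cite[Theorem~1.1]{gll} estimate such an integral within a factor $1\pm\frac12$, with probability at least $3/4$, at cost polynomial in $d$ and $\beta$. Their initialization at the minimizer is done by gradient descent, also at polynomial cost because of the bound on $f_y'(0)$. Take medians of $O(\log(\gamma M))$ independent runs. Then, at each time, all $\Lambda_{t,n}$ with $n\le t\wedge w$ are estimated within a factor two, except with conditional probability at most $1/(2\gamma)$.

Let $\widetilde T$ be the first time that an estimate reaches $4\gamma$. Let $N_t$ count the times up to $t$ at which the approximation fails. At $\widetilde T$, either $R_{\widetilde T}\ge2\gamma$ or $N_{\widetilde T}\ge1$. Hence
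\[
\P_\infty(\widetilde T\le t)\le\frac{\E_\infty R_{\widetilde T\wedge t}}{2\gamma}+\E_\infty N_{\widetilde T\wedge t}\le\frac{\E_\infty\widetilde T}\gamma ,
\]
and so $\widetilde T\in\Cc_\gamma$. Given the past, each post-change block fails to produce an alarm with probability at most $\eta(\theta)+1/(2\gamma)$. The delay bound follows from \eqref{eq:eta} as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
Let $n=\lfloor c_1\sqrt{db}\rfloor$, with $c_1>0$ to be chosen. Let $e_t=\widehat\theta_{t-1}/\|\widehat\theta_{t-1}\|$, with $e_t=0$ if the estimate vanishes.

\emph{The estimates are nearly orthogonal to $\theta$.} Define
\[
E_\theta=\Big\{\max_{t\le n}(\theta^\top e_t)^2\le2r^2(I+2)n/d\Big\}.
\]
Under $\P_\infty$ the data do not depend on $\theta$. The spherical cap bound $\P(|u_1|\ge x)\le2e^{-dx^2/2}$ therefore gives $\int\P_\infty(E_\theta^c)\,\omega(d\theta)\le2ne^{-(I+2)n}$. By \eqref{eq:smooth} and Chebyshev's inequality, $\sum_{i\le n}\ell(\theta;Z_i)\le(I+1)n$ with $\P_0^\theta$-probability at least $1-C/n$. A change of measure yields
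\[
\int\P_0^\theta(E_\theta^c)\,\omega(d\theta)\le C/n+2ne^{-n}\to0 .
\]

\emph{The statistic then grows slowly.} Fix $v$ with $0<\|v\|\le\bar r$, and put $\xi=h(X^\top\theta)h(X^\top v)-h(X^\top v)^2/4$. Integrating out the Gaussian noise gives, for $0<s\le1/2$,
\[
\E_0^\theta[e^{s\ell(v;Z)}\mid X]\le e^{s\xi/\sigma^2}.
\]
The link is odd and satisfies $\rho|z|\le|h(z)|\le|z|$. Functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves (Gebelein's inequality). Hence $\E\xi\le|\theta^\top v|-\rho^2\|v\|^2/4$. Also, $\xi$ has sub-exponential norm at most $C\|v\|$. For a small fixed $s>0$ it follows that
\[
\log\E_0^\theta e^{s\ell(v;Z)}\le\frac s{\sigma^2}\Big(|\theta^\top v|-\frac{\rho^2\|v\|^2}8\Big)\le C\,\frac{(\theta^\top v)^2}{\|v\|^2}.
\]
For each $j$, the process $\exp\sum_{i=j}^t\{s\ell(\widehat\theta_{i-1};Z_i)-C(\theta^\top e_i)^2\}$ is thus a supermartingale. Since $S_t=\max_{j\le t}\sum_{i=j}^t\ell(\widehat\theta_{i-1};Z_i)$, Ville's inequality and a union bound over $j$ give
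\[
\P_0^\theta(T\le n,\ E_\theta)\le n\exp(-sb+Cn^2/d).
\]
Choose $c_1$ with $Cc_1^2\le s/2$. The right side tends to zero because $\log n=o(b)$. For large $\gamma$, some $\theta\in\Sc$ therefore has $\P_0^\theta(T>n)\ge1/2$, and so $\Dc_\theta(T)\ge n/2$.
\end{proof}

\end{document}
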